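# Time Limits of Deep Stochastic Mechanics in a Harmonic Trap

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Stochastic Mechanics (DSM) simulates the Schrödinger equation by learning the two velocities of Nelson's diffusion. Its convergence guarantee assumes that the exact velocities are globally Lipschitz. We study how long this can hold in an isotropic harmonic trap, for nowhere-vanishing Schwartz initial states.

Without interactions, a state that stays nodeless for half a period must be a polynomial times a Gaussian. It must be Gaussian if it is one-dimensional, is symmetric in its coordinates, or has bounded initial current velocity. The half period is sharp in every dimension. With a smooth, nonconstant, positive-definite interaction, the evolution of the non-interacting ground state violates the Lipschitz assumption on every initial time interval. This includes the interacting-boson benchmark of DSM.

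Finally, suppose that a solution of full support develops a vortex. Then $K$-Lipschitz models whose velocity error tends to zero have $K\to\infty$ and training loss at least $e^{-o(K)}$. An error bound that multiplies the loss by an exponential of $K$ therefore diverges along every such sequence.

## 1 Introduction

Trajectory methods for quantum dynamics replace a wave function on a grid by particles that follow a velocity field. The field is a logarithmic derivative of the wave function, so it can be singular even when the wave function is smooth. The reach of a convergence theorem for such a method depends on which solutions have well-behaved velocities.

Orlova et al. [1] learn the velocities of Nelson's diffusion [2] with neural networks and state a bound on the trajectory error in terms of the training loss. The time horizon in this bound is arbitrary, provided that the exact and learned velocities are Lipschitz. This paper shows that, in the trapped systems used to test the method, the proviso itself limits the horizon. We also show that after a vortex forms, dropping the assumption on the exact solution cannot make a bound of the same form useful.

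### 1.1 Problem Formulation

We set $\hbar$, the mass and the trap frequency to one, and consider

$$
i\partial_t\psi=H\psi,\qquad H=-\tfrac12\Delta+V,\qquad V(x)=\tfrac12(|x|^2-d)+W(x),\qquad x\in\mathbb R^d .
$$

Throughout, $W$ is real and bounded together with all its derivatives, and **$\psi_0$ is a normalized Schwartz function with no zeros**. The solution is then smooth and remains Schwartz. We say that $\psi_0$ has an *exponential energy moment* if $\langle\psi_0,e^{\varepsilon H}\psi_0\rangle<\infty$ for some $\varepsilon>0$.

Let $\rho_t=|\psi(\cdot,t)|^2$. The osmotic and current velocities are given by $u+iv=\nabla\psi/\psi$. We use three notions.

- A *node* is a point $(x,t)$ where $\psi=0$. It is *nondegenerate* if the differential of $\psi$ in $(x,t)$ has real rank two.
- The solution has a *vortex* in $[0,T]$ if $\psi$ has nonzero winding number along some loop in $\mathbb R^d\times[0,T]$ that avoids the nodes. A vortex requires a node. A nondegenerate node with $0<t<T$ produces a vortex.
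- The solution is *regular* on $[0,T]$ if it has no node there and $u,v$ are Lipschitz in $x$, uniformly in $t$.

For $K\ge1$, a *$K$-model* is a pair of vector fields $\tilde u,\tilde v\in C^{2,1}(\mathbb R^d\times[0,T])$, each $K$-Lipschitz in $x$. It generates the process

$$
dX=(\tilde u+\tilde v)(X,t)\,dt+dB,\qquad X(0)\sim\rho_0 .
$$

The DSM loss $\mathcal L$ is a sum of four nonnegative terms, which we weight equally. We need only one of them:

$$
\mathcal L\ge\int_0^T\mathbb E\,|R(X(t),t)|^2dt,\qquad R=\partial_t\tilde v-\nabla\tilde J,\qquad \tilde J=-V+\tfrac12\big(|\tilde u|^2-|\tilde v|^2+\operatorname{div}\tilde u\big).\tag{1}
$$

The *velocity error* is $\mathcal E=\int_0^T\!\int\rho_t\,(|\tilde u-u|^2+|\tilde v-v|^2)\,dx\,dt$.

For regular solutions, the guarantee in [1, Section 4.3 and Appendix F] reads

$$
\sup_{t\le T}\mathbb E|X(t)-Y(t)|^2\le C_T\,\mathcal L,\tag{2}
$$

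where $Y$ is Nelson's process. When the bound $K$ is inserted for both networks, the explicit constant is at least $8Te^{4TK}$. Our results concern the hypothesis and the right side of (2). They do not rely on the inequality itself.

## 2 Related Work

Carlen [3] constructed Nelson's diffusion under a finite-energy condition, so nodes do not obstruct the process. They do matter for learning its drift. Besides (2), Wang's exactness theorem for score matching on Bohmian trajectories [4] also requires a nodeless evolution. The role of circulation around nodes in hydrodynamic formulations was emphasized by Wallstrom [5].

Hudson [6] and Soto and Claverie [7] characterized Gaussian pure states by positivity of the Wigner function. We borrow the strategy of passing to the Bargmann transform and applying Hadamard's factorization.

The closest work is that of Cerf et al. [8]. In one dimension and under an exponential energy moment, they show that a non-Gaussian wave function has a *complex* zero. They obtain *real* zeros during harmonic evolution for a polynomial times a Gaussian, when its zeros are well separated, or simple and unequally divided between the two half-planes. They conjecture that every zero of such a polynomial becomes real at some time, and ask about several dimensions. Our Theorem 4.1 gives a real zero for every non-Gaussian Schwartz state in one dimension and has a version in every dimension. It does not settle their conjecture about each individual zero. Its last step is a time-dependent form of the argument that a nowhere-vanishing eigenfunction on a simply connected space has constant phase; compare Gichev [9].

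Dynamical versions of Hardy's uncertainty principle [10, 11] exclude Gaussian decay above a critical rate at two times. Our Theorem 4.3 concerns a particular initial state and excludes uniform Gaussian decay at every rate. Its proof uses the classical Dyson expansion for potentials that are Fourier transforms of measures [12].

## 3 Contributions

- We prove a Hudson-type theorem for the nodes of harmonic evolution, with the sharp time threshold.
- We prove that a smooth, nonconstant, positive-definite interaction immediately destroys regularity when the system starts in the non-interacting ground state, however weak the coupling.
- We prove a lower bound on the DSM loss of accurate models, for solutions of full support that have a vortex. It allows non-gradient models and uses the model's own sampling distribution.

**Table 1.** How long the hypothesis of (2) can hold. The trap has period $2\pi$.

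| Interaction | Initial state | Supremum of regular horizons |
|---|---|---|
| None | Gaussian | $\infty$ |
| None | Not a polynomial times a Gaussian | $\pi$ |
| None | Non-Gaussian, symmetric in the coordinates | $\pi$ |
| None | Non-Gaussian, real | $\pi/2$ |
| Smooth, nonconstant, positive definite | Non-interacting ground state | $0$ |

## 4 Limits of Deep Stochastic Mechanics

### 4.1 Non-interacting Case

**Theorem 4.1 (Half-Period Rigidity).** *Let $W=0$. Suppose that either*

*(a) $\psi$ has no node in $[0,\pi]$, or*

*(b) $\psi_0$ has an exponential energy moment and $\psi$ has no vortex in $[0,\pi]$.*

*Then*

$$
\psi_0(x)=p_0(x)\exp\big(-\tfrac12x\cdot\Gamma x+\beta\cdot x\big),\tag{3}
$$

*where $p_0$ is a polynomial, $\beta\in\mathbb C^d$, and $\Gamma$ is complex symmetric with $\operatorname{Re}\Gamma>0$. If $\operatorname{Re}\Gamma$ and $\operatorname{Im}\Gamma$ commute, then $p_0$ is constant. In particular, $\psi_0$ is Gaussian in each of these cases:*

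1. *$d=1$;*
2. *$\psi_0$ is invariant under permutations of the coordinates;*
3. *$v(\cdot,0)$ is bounded.*

The proof is in Appendix A. Without vortices, the phase makes the same number $k$ of turns per period at almost every position. Counting zeros in complex time gives (3) with $\deg p_0\le k$. In the commuting case, an energy identity gives the reverse inequality, and equality forces $k=0$.

**Corollary 4.2 (Sharp Horizon).** *Let $W=0$. Suppose that $\psi_0$ is not of the form (3), or is non-Gaussian and falls under one of cases 1–3. Then $\psi$ has a node at a time in $(0,\pi)$. If $\psi_0$ is real, it has a node at a time in $(0,\pi/2]$.*

*Conversely, for every $d$ and $T<\pi$, some permutation-invariant $\psi_0$ not of the form (3) has a solution that is regular on $[0,T]$, with Lipschitz constants independent of $d$. For $T<\pi/2$, this $\psi_0$ can be taken positive.*

So once $T\ge\pi$, the hypothesis of (2) admits only non-interacting problems that can be solved in closed form.

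### 4.2 Interacting Case

**Theorem 4.3 (Immediate Loss of Regularity).** *Let $W(x)=\int e^{iq\cdot x}\mu(dq)$, where $\mu$ is a finite, symmetric, positive measure with all moments finite and $\mu(\mathbb R^d\setminus\{0\})>0$. Let $\psi_0=h_0:=\pi^{-d/4}e^{-|x|^2/2}$. Then for all $T,a>0$,*

$$
\sup_{0\le t\le T}\int e^{a|x|^2}\rho_t(x)\,dx=\infty .\tag{4}
$$

*Hence no process $dX=b(X,t)\,dt+\sqrt\nu\,dB$ with $\nu\ge0$ and $|b(x,t)|\le C(1+|x|)$ has the marginals $\rho_t$ on $[0,T]$. In particular, the solution is not regular on $[0,T]$ for any $T>0$.*

The proof is in Appendix B. Gaussian tails on a time interval would make the Taylor series of $\psi(0,t)$ converge. After a change of variable, that series has nonnegative coefficients and can be shown to diverge.

### 4.3 A Lower Bound on the Loss

One might try to extend (2) to solutions with nodes while keeping its constant. The next result, proved in Appendix C, shows what the right side would then be.

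**Theorem 4.4 (Loss Lower Bound).** *Suppose that $\psi$ has a vortex in $[0,T]$ and that $\rho_t$ has full support for every $t\in[0,T]$.*

1. *For every $\delta>0$ there are $c,\varepsilon>0$ such that, for all $K\ge1$, every $K$-model with $\mathcal E\le\varepsilon$ satisfies $\mathcal L\ge c\,e^{-\delta K}$.*
2. *Along every sequence of models with $\mathcal E\to0$, we have $K\to\infty$.*
3. *If $\psi$ has a nondegenerate node with $0<t<T$, then every $K$-model satisfies $\mathcal E\ge c'/K$, where $c'>0$ depends only on $\psi$ and $T$.*

*Consequently, for each $\kappa>0$, we have $e^{\kappa K}\mathcal L\to\infty$ whenever $\mathcal E\to0$. Under the assumption of part 3, $e^{\kappa K}\mathcal L\ge\exp(c''/\mathcal E)$ for some $c''>0$ and all sufficiently small $\mathcal E$.*

Sequences with $\mathcal E\to0$ exist, because smooth compactly supported fields are dense in $L^2(\rho_t\,dx\,dt)$.

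The hypotheses hold for $W=0$, $T\ge\pi$, and every state in the first part of Corollary 4.2 that has an exponential energy moment. Theorem 4.1(b) supplies the vortex, and real analyticity (Appendix A.1) gives full support.

## 5 Examples

**Harmonic oscillator.** The non-interacting experiments in [1] start from Gaussians and so lie in the first row of Table 1. For a non-Gaussian example with Lipschitz initial velocities, take $d=1$ and

$$
\psi(x,t)\propto(xe^{-it}+i)\,e^{-x^2/2}.
$$

There is a nondegenerate node at $(1,\pi/2)$, so all of Theorem 4.4 applies for $T>\pi/2$.

**Interacting bosons.** The benchmark in [1, Section 5.3] starts from $h_0$. After rescaling, its interaction is $W=g\sum_{i<j}e^{-c(x_i-x_j)^2}$ with $g,c>0$. Theorem 4.3 applies for any number of particles from two upward, so this benchmark satisfies the hypothesis of (2) for no $T>0$. The same holds for the repulsive softened Coulomb potential $(|x_i-x_j|^2+\alpha)^{-1/2}$, $\alpha>0$, which is a positive mixture of Gaussians.

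## 6 Discussion and Limitations

We have not decided whether $p_0$ in Theorem 4.1 must be constant when $\operatorname{Re}\Gamma$ and $\operatorname{Im}\Gamma$ do not commute.

The nodes we find may lie where the density is small. Theorem 4.3 concerns tails and does not assert that nodes form. Neither result contradicts the numerical accuracy reported in [1].

Theorem 4.4 gives no positive floor for the loss, and it leaves room for bounds that are subexponential in $K$. It uses one Lipschitz bound for both networks, whereas the exponent in the constant of [1] involves only $\tilde v$. It applies to that literal constant when the Lipschitz constant of $\tilde u$ is at most a fixed multiple of that of $\tilde v$.

## 7 Conclusion

In a non-interacting isotropic trap, the Lipschitz hypothesis of DSM fails within half a period for every Schwartz state outside an explicitly solvable family. In the interacting-boson benchmark it fails immediately. A guarantee for these systems must allow irregular exact velocities. To certify convergence past a vortex, it must also avoid exponential dependence on the model's Lipschitz bound.

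## References

[1] E. Orlova, A. Ustimenko, R. Jiang, P. Y. Lu, R. Willett. Deep Stochastic Mechanics. ICML, 2024. arXiv:2305.19685.

[2] E. Nelson. Derivation of the Schrödinger equation from Newtonian mechanics. *Phys. Rev.* 150, 1966.

[3] E. Carlen. Conservative diffusions. *Comm. Math. Phys.* 94, 1984.

[4] L. Wang. Quantum dynamics via score matching on Bohmian trajectories. arXiv:2604.25137, 2026.

[5] T. C. Wallstrom. Inequivalence between the Schrödinger equation and the Madelung hydrodynamic equations. *Phys. Rev. A* 49, 1994.

[6] R. L. Hudson. When is the Wigner quasi-probability density non-negative? *Rep. Math. Phys.* 6, 1974.

[7] F. Soto, P. Claverie. When is the Wigner function of multidimensional systems nonnegative? *J. Math. Phys.* 24, 1983.

[8] S. Cerf, C. Wassner, J. Davis, F. Arzani, U. Chabaud. On the complex zeros of the wavefunction. arXiv:2507.23468, 2025.

[9] V. M. Gichev. A note on the common zeros of Laplace–Beltrami eigenfunctions. *Ann. Global Anal. Geom.* 26, 2004.

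[10] L. Escauriaza, C. E. Kenig, G. Ponce, L. Vega. Hardy's uncertainty principle, convexity and Schrödinger evolutions. *J. Eur. Math. Soc.* 10, 2008.

[11] B. Cassano, L. Fanelli. Gaussian decay of harmonic oscillators and related models. *J. Math. Anal. Appl.* 456, 2017.

[12] S. Albeverio, R. Høegh-Krohn. *Mathematical Theory of Feynman Path Integrals*. Springer, 1976.

[13] G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton, 1989.

[14] A. Borel, A. Haefliger. La classe d'homologie fondamentale d'un espace analytique. *Bull. Soc. Math. France* 89, 1961.

[15] G. A. Hagedorn. Raising and lowering operators for semiclassical wave packets. *Ann. Phys.* 269, 1998.

[16] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

## A On Half-Period Rigidity

In this appendix $W=0$, so $\psi(x,t+\pi)=\psi(-x,t)$.

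### A.1 A Global Phase

Let $\mathrm{He}_\alpha$ denote the probabilists' Hermite polynomials. The eigenfunction expansion is $\psi(x,t)=h_0(x)\Phi(x,e^{-it})$, where

$$
\Phi(x,w)=\sum_\alpha c_\alpha w^{|\alpha|}\frac{\mathrm{He}_\alpha(\sqrt2x)}{\sqrt{\alpha!}} .
$$

The coefficients decay rapidly, so $\Phi(x,\cdot)$ is holomorphic in the unit disc and continuous on its closure. The Bargmann transform [13] of $\psi_0$ is $F(z)=\sum c_\alpha z^\alpha/\sqrt{\alpha!}$. Cauchy–Schwarz gives $|F(z)|\le e^{|z|^2/2}$, and the same bound holds for the sum of absolute values. Since $\mathrm{He}_\alpha(y)=\mathbb E(y+i\xi)^\alpha$ for a standard Gaussian vector $\xi$,

$$
\Phi(x,w)=\mathbb E\,F\big(w(\sqrt2x+i\xi)\big),\qquad |w|<1.\tag{5}
$$

An exponential energy moment improves the bound to $|F(z)|\le C\exp(e^{-\varepsilon}|z|^2/2)$. The right side of (5) is then holomorphic for $x\in\mathbb C^d$ and $|w|<e^{\varepsilon/2}$, so $\psi$ is real analytic in $(x,t)$. This is our only use of the moment in case (b).

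If $\eta''=-\eta$, then

$$
e^{i(\eta'\cdot x-\eta\cdot\eta'/2)}\,\psi(x-\eta(t),t)
$$

is also a solution. This displacement preserves analyticity and the absence of nodes or vortices. It also preserves the form (3), the matrix $\Gamma$ and the degree of $p_0$. Coherent states are complete, so we may assume $F(0)=\langle h_0,\psi_0\rangle\ne0$.

**Lemma A.1.** *Under (a) or (b), $\psi$ has a continuous argument $S$ on $\Omega=\{\psi\ne0\}\subset\mathbb R^{d+1}$. Moreover, for almost every $x$, the function $\psi(x,\cdot)$ has no zero.*

*Proof.* Under (a), $\Omega=\mathbb R^{d+1}$ and both claims are clear. Assume (b). Every loop in $\Omega\cap\{j\pi\le t\le(j+1)\pi\}$ has winding number zero, so a continuous argument exists on each of these sets. The slices $t=j\pi$ are connected and lie in $\Omega$. The arguments can therefore be joined after adding multiples of $2\pi$.

We next show that $\Omega$ is connected. Let $O$ be a component. Since $\psi$ vanishes on $\partial O$, the function $\mathbf 1_O\psi$ is locally Lipschitz, with derivative $\mathbf 1_O\,d\psi$ almost everywhere. Hence

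$$
\partial_t(\mathbf 1_O|\psi|^2)+\operatorname{div}\big(\mathbf 1_O\operatorname{Im}(\bar\psi\nabla\psi)\big)=0
$$

in distributions. The mass $\int\mathbf 1_O|\psi|^2dx$ is thus constant in time, and it is positive at some time. So $O$ contains the slice $t=0$, and there is only one component.

Suppose that the real-analytic set $Z=\{\psi=0\}$ had dimension $d$. A real-analytic set carries a fundamental class modulo 2 [14]. Since $\mathbb R^{d+1}$ is contractible, a loop that meets $Z$ only transversally, at regular points of dimension $d$, must then meet it an even number of times. But a short segment crossing $Z$ once can be closed up inside the connected set $\Omega$. Hence $\dim Z\le d-1$, and the projection of $Z$ to $\mathbb R^d$ is a null set. ∎

Define the integer $k$ by

$$
S(x,2\pi)-S(x,0)=-2\pi k .\tag{6}
$$

It is independent of $x$ by continuity. By Lemma A.1 and the argument principle, $\Phi(x,\cdot)$ has exactly $k$ zeros in the open disc for almost every $x$. Zeros are always counted with multiplicity. By Hurwitz's theorem, it has at most $k$ zeros there for every $x$.

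For $\theta\in\mathbb R^d$, formula (5) and dominated convergence give

$$
\Phi\big(\Lambda\theta/\sqrt2,\ \lambda/\Lambda\big)=\mathbb E\,F(\lambda\theta+i\lambda\xi/\Lambda)\longrightarrow F(\lambda\theta)\qquad(\Lambda\to\infty),
$$

locally uniformly in $\lambda\in\mathbb C$. By Hurwitz's theorem again, $\lambda\mapsto F(\lambda\theta)$ has at most $k$ zeros.

### A.2 The Polynomial Factor

**Lemma A.2.** *Let $F$ be entire on $\mathbb C^d$, of order at most two, with $F(0)\ne0$. Suppose that $\lambda\mapsto F(\lambda\theta)$ has at most $k$ zeros for each $\theta\in\mathbb R^d$. Then $F=Pe^Q$ for polynomials with $\deg P\le k$ and $\deg Q\le2$.*

*Proof.* Normalize $F(0)=1$. Near zero, write $\log F=\sum_mL_m$ with $L_m$ homogeneous of degree $m$. By Hadamard's theorem, $F(\lambda\theta)$ has at most $k$ zeros if and only if

$$
F(\lambda\theta)=e^{a\lambda+b\lambda^2}\prod_{j=1}^k(1-\lambda\zeta_j)\tag{7}
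$$

for some $a,b\in\mathbb C$ and $\zeta\in\mathbb C^k$. Equivalently, some $\zeta$ satisfies

$$
-mL_m(\theta)=\sum_j\zeta_j^m\qquad\text{for all }m\ge3.\tag{8}
$$

Fix $M\ge k+2$. The components of the map $\zeta\mapsto(\sum_j\zeta_j^m)_{3\le m\le M}$ are homogeneous, and by the Vandermonde determinant their only common zero is $\zeta=0$. The map is therefore proper, and its image is an analytic set by Remmert's theorem. So the set of $\theta\in\mathbb C^d$ for which (8) is solvable up to $m=M$ is analytic. It contains $\mathbb R^d$, and hence equals $\mathbb C^d$. For fixed $\theta$, the solution sets are nonempty, compact and decreasing in $M$. Thus (7) holds for every complex $\theta$.

Let $e_j(\theta)$ be the elementary symmetric functions of the reciprocal zeros $\zeta_1,\dots,\zeta_k$. They satisfy $e_j(\lambda\theta)=\lambda^je_j(\theta)$. They are continuous: zeros in a fixed large disc vary continuously by Rouché's theorem, and the at most $k$ others have small reciprocals.

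Let $n$ be the largest number of zeros that occurs. On the open set $\{e_n\ne0\}$, no further zero can enter from infinity, so all $e_j$ are holomorphic there. By Radó's theorem, a continuous function that is holomorphic off its zero set is holomorphic, so $e_n$ is entire. Riemann's extension theorem then shows that every $e_j$ is entire, and hence a homogeneous polynomial of degree $j$.

Put $P=\sum_j(-1)^je_j$. By (7), the germ $\log F-\log P$ is a polynomial of degree at most two on every line through zero. It is therefore such a polynomial on $\mathbb C^d$. ∎

Apply the lemma to the Bargmann transform. By Takagi's factorization, in suitable unitary coordinates the quadratic part of $Q$ is $\frac12\sum\sigma_jz_j^2$ with $\sigma_j\ge0$. Finiteness of $\int|F|^2e^{-|z|^2}$ forces every $\sigma_j<1$, as one sees by integrating first in $\operatorname{Re}z_j$. So $e^Q$ is the Bargmann transform of a square-integrable Gaussian [13]. Multiplication by $z_j$ corresponds to $(x_j-\partial_j)/\sqrt2$. This proves (3), with

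$$
\deg p_0\le k.\tag{9}
$$

### A.3 An Energy Identity

Suppose that $\operatorname{Re}\Gamma$ and $\operatorname{Im}\Gamma$ commute. After a real rotation, $\Gamma=\operatorname{diag}(\Gamma_j)$. Put $q_j=\cos t+i\Gamma_j\sin t$. The normalized Gaussian factor in (3) evolves as

$$
G(x,t)=C\prod_j(e^{-it}q_j)^{-1/2}\exp\frac{\frac i2q_j'x_j^2+\beta_jx_j+\frac i2\beta_j^2\sin t}{q_j}.
$$

Each $q_j$ circles the origin once, counterclockwise. So $G$ has a $2\pi$-periodic logarithm, and

$$
\gamma_j:=\operatorname{Im}(q_j'/q_j)>0,\qquad\int_0^{2\pi}\gamma_j\,dt=2\pi .\tag{10}
$$

Let $m(t)$ be the mean of $|G|^2$, and set $y_j=\sqrt{2\gamma_j}\,(x_j-m_j)$. In these coordinates $|G|^2dx$ is the standard Gaussian measure, whose expectation we denote by $\mathbb E$. The coordinates are periodic in time and constant along the flow of the current velocity $v_G$ of $G$.

The quotient $p=\psi/G$ satisfies $i(\partial_t+v_G\cdot\nabla)p=-\frac12\Delta p-u_G\cdot\nabla p$. In the new coordinates this reads

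$$
i\partial_tp=\sum_j\gamma_jN_jp,\qquad N_j=-\partial_j^2+y_j\partial_j .
$$

By (9), we obtain the standard wave-packet expansion (compare [15])

$$
p=\sum_{|\alpha|\le k}\hat p_\alpha\,\frac{\mathrm{He}_\alpha(y)}{\sqrt{\alpha!}}\prod_j\Big(\frac{|q_j|}{q_j}\Big)^{\alpha_j},\qquad\sum|\hat p_\alpha|^2=1 .
$$

Let $\bar n=\sum|\alpha||\hat p_\alpha|^2\le k$. Since $\mathbb E|\partial_jp|^2=\sum_\alpha\alpha_j|\hat p_\alpha|^2$, equation (10) gives

$$
\int_0^{2\pi}\sum_j\gamma_j\,\mathbb E|\partial_jp|^2\,dt=2\pi\bar n .\tag{11}
$$

On $\{p\ne0\}$, write $p=e^{a+ib}$ with $b$ continuous, using Lemma A.1, and put $r=|p|^2$. By (6), $b(y,2\pi)-b(y,0)=-2\pi k$.

The function $b$ is bounded for $0\le t\le2\pi$. Indeed, on each half period $p$ is semialgebraic in $(y,\cos t)$. The sets $\{\pm\operatorname{Re}p>0\}$ and $\{\pm\operatorname{Im}p>0\}$ therefore have finitely many components, and $b$ varies by at most $\pi$ on each.

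With $a_j=\partial_ja$ and $b_j=\partial_jb$, the equation for $p$ becomes

$$
\partial_ta=\sum_j\gamma_j(N_jb-2a_jb_j),\qquad\partial_tb=\sum_j\gamma_j(-N_ja+a_j^2-b_j^2).
$$

Let $f(r)=r\chi(r/\varepsilon)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. Gaussian integration by parts, $\mathbb E[gN_jh]=\mathbb E[\partial_jg\,\partial_jh]$, yields

$$
\frac d{dt}\mathbb E[f(r)b]=\sum_j\gamma_j\,\mathbb E\big[(2rf'-f)(b_j^2-a_j^2)+4r^2f''\,b\,a_jb_j\big].
$$

Each integrand is bounded by $Cr(a_j^2+b_j^2)=C|\partial_jp|^2$, uniformly in $\varepsilon$. Integrating over a period and letting $\varepsilon\to0$ gives

$$
-2\pi k=\int_0^{2\pi}\sum_j\gamma_j\,\mathbb E\big[r(b_j^2-a_j^2)\big]\,dt .
$$

Adding (11), we find

$$
\int_0^{2\pi}\sum_j\gamma_j\,\mathbb E[r\,b_j^2]\,dt=\pi(\bar n-k)\le0 .
$$

Both sides must vanish. From $\bar n=k$ we get $\hat p_\alpha=0$ unless $|\alpha|=k$. From the left side and continuity, the nowhere-vanishing function $p(\cdot,0)$ has constant argument, so $\hat p_0=\mathbb E\,p(\cdot,0)\ne0$. Hence $k=0$, and $p_0$ is constant.

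It remains to check commutation in cases 1–3, using (3) for the original state. Case 1 is immediate. In case 2, the exponent in (3) is determined by $\psi_0$, because the exponential of a nonconstant polynomial is not rational. So $\Gamma$ is permutation invariant and is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. In case 3,

$$
v(x,0)=\operatorname{Im}(\nabla p_0/p_0)-(\operatorname{Im}\Gamma)x+\operatorname{Im}\beta .
$$

The first term tends to zero along almost every ray, so $\operatorname{Im}\Gamma=0$. This proves Theorem 4.1. ∎

### A.4 Proof of Corollary 4.2

Theorem 4.1 gives a node in $[0,\pi]$, and there is none at either endpoint. If $\psi_0$ is real, then $\psi(x,\pi-t)=\overline{\psi(-x,t)}$, so some node has $t\le\pi/2$.

For the converse, fix $T_0<\pi/2$. For $\alpha>0$, let $g_\alpha$ be the one-dimensional solution with initial value $e^{-\alpha x^2/2}$. Then

$$
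|g_\alpha|=D_\alpha^{-1/4}\exp\Big(-\frac{\alpha x^2}{2D_\alpha}\Big),\qquad D_\alpha=\cos^2t+\alpha^2\sin^2t .
$$

Choose $\alpha$ with $2\alpha^2\tan^2T_0<1$. For $|t|\le T_0$ we have $2\alpha/D_{2\alpha}>\alpha/D_\alpha$ and $D_{2\alpha}\ge D_\alpha$. So $g_{2\alpha}/g_\alpha$ is a uniformly decaying Gaussian of modulus at most one.

It follows that $\phi=g_\alpha+\frac12g_{2\alpha}$ has no node for $|t|\le T_0$, and that $\partial_x^2\log\phi$ is bounded there. At each such time $\phi$ has infinitely many complex zeros, so it is not of the form (3). The logarithm of $\prod_j\phi(x_j,t)$ has a diagonal Hessian with the same bound. Normalize this product and start it at time $-T_0$ to get the horizon $2T_0$. Start it at time $0$ to get a positive state with horizon $T_0$. ∎

## B On the Interacting System

**Lemma B.1.** *If $\sup_{t\le T}\int e^{a|x|^2}\rho_t\,dx<\infty$ for some $a,T>0$, then $\psi_0$ has an exponential energy moment.*

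*Proof.* Add a constant so that $H\ge0$, assume $T\le1$, and put $s=T/2$. The operator $x(t)=e^{itH}xe^{-itH}$ satisfies $x''+x=-\nabla W(x(t))$ and $x'(0)=-i\nabla$. For Schwartz $\phi$, variation of constants gives

$$
\sin s\,\|\nabla\phi\|\le\|xe^{-isH}\phi\|+\|x\phi\|+C\|\phi\| .
$$

Therefore

$$
\langle\phi,H\phi\rangle\le C\big(\|x\phi\|^2+\|xe^{-isH}\phi\|^2+\|\phi\|^2\big).\tag{12}
$$

Take $\phi_n=2^{-n}(1-e^{-isH/n})^n\psi_0$. Both $\phi_n$ and $e^{-isH}\phi_n$ are combinations of the functions $\psi(\cdot,t)$, $t\in[0,T]$, with coefficients of total modulus one. So their norms in $L^2(e^{a|x|^2}dx)$ are bounded uniformly in $n$.

Insert the inequality $|x|^2\le\delta n+Ce^{-a\delta n/2}e^{a|x|^2}$ into (12). For a small fixed $\delta$ and all large $n$, this gives

$$
\langle\phi_n,H\phi_n\rangle\le\frac ns\|\phi_n\|^2+Ce^{-cn}.
$$

In terms of the spectral measure $m$ of $\psi_0$,

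$$
\int\Big(\lambda-\frac ns\Big)\sin^{2n}\Big(\frac{s\lambda}{2n}\Big)\,m(d\lambda)\le Ce^{-cn}.
$$

The negative part of the integrand is at most $4^{-n}n/s$. On $I_n=[\pi n/s,\ \pi(n+1)/s]$ the integrand exceeds one for large $n$, since $\cos^{2n}(\pi/2n)\to1$. So $m(I_n)$ decays exponentially. ∎

*Proof of Theorem 4.3.* Suppose that (4) fails. Lemma B.1 gives $\|H^jh_0\|\le C^{j+1}j!$. Interior elliptic estimates give a bound of the same form for $|(H^jh_0)(0)|$. Now $h_0^{-1}Hh_0=N+W$ with $N=-\frac12\Delta+x\cdot\nabla$. Hence the power series

$$
\mathcal F(\tau)=\sum_j\frac{\tau^j}{j!}\big((N+W)^j1\big)(0)
$$

has positive radius of convergence.

We compute $\mathcal F$ as a formal series. Differentiation in $\tau$ verifies that

$$
e^{\tau N}e^{iq\cdot x}=\exp\Big(\tfrac12\int_0^\tau e^{2s}|q|^2ds\Big)\,e^{ie^\tau q\cdot x}.
$$

Dyson's expansion therefore gives

$$
\mathcal F(\tau)=\sum_{n\ge0}\tau^n\int_{0<s_1<\dots<s_n<1}\int e^{\tau A(\tau)}\,\mu^{\otimes n}(dq)\,ds,\tag{13}
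$$

where

$$
A(\tau)=\tfrac12\int_0^1k_\tau(s)\cdot k_\tau(s)\,ds,\qquad k_\tau(s)=\sum_{l:\,s_l<s}e^{\tau(s-s_l)}q_l .
$$

Each coefficient of (13) involves finitely many $n$ and only polynomial moments of $\mu$, so no convergence is needed here.

Let $\mathcal Ig(s)=\int_0^sg$. This operator has norm at most one on $L^2(0,1)$. Since $k_\tau=k_0+\tau\mathcal Ik_\tau$, we have $k_\tau=\sum_j\tau^j\mathcal I^jk_0$. Thus $A(\tau)=\sum_jA_j\tau^j$ has real coefficients with

$$
|A_j|\le(j+1)A_0 .
$$

Define $\tau(\sigma)$ near zero by $\tau=\sigma+\sum_{j\ge1}(j+1)\tau^{j+1}$. It is analytic by the inverse function theorem, and its Taylor coefficients are nonnegative by recursion. Both $\tau(\sigma)-\sigma$ and

$$
\tau A(\tau)-\sigma A_0=\sum_{j\ge1}\big(A_j+(j+1)A_0\big)\,\tau(\sigma)^{j+1}
$$

have nonnegative coefficients in $\sigma$. So the convergent series $\mathcal F(\tau(\sigma))$ dominates, coefficient by coefficient, the nonnegative series

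$$
\sum_n\sigma^n\int_{0<s_1<\dots<s_n<1}\int e^{\sigma A_0}\,\mu^{\otimes n}(dq)\,ds .\tag{14}
$$

By Tonelli's theorem, (14) is finite for some $\sigma>0$.

Choose a unit vector $e$ and $c>0$ such that $E=\{q:q\cdot e\ge c\}$ has $\mu(E)>0$. If $s_n<\frac12$ and all $q_l\in E$, then $A_0\ge c^2n^2/4$. So (14) is at least

$$
\sum_n\frac{(\sigma\mu(E)/2)^n}{n!}\,e^{\sigma c^2n^2/4}=\infty .
$$

This contradiction proves (4).

For a drift of linear growth, Grönwall's inequality gives $\sup_{t\le T}|X(t)|\le C(1+|X(0)|+\sup_{t\le T}|B(t)|)$. The right side has a Gaussian tail, which is incompatible with (4). Finally, for a regular solution, $v$ has linear growth and its flow transports $\rho_0$ to $\rho_t$. That is the excluded case $\nu=0$. ∎

## C On the Loss Lower Bound

Fix a smooth loop $\gamma$ with nonzero winding number inside $D\times(0,T)$, where $D$ is an open ball. Choose $t_0\in(0,1]$ so small that $\gamma$ lies in $\{t>2t_0\}$ and $\psi\ne0$ on $\overline D\times[0,2t_0]$. We first show that an accurate model has a residual of definite size. We then bound how rarely its trajectories can visit that residual.

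**Lemma C.1.** *There are $c,\varepsilon>0$ such that every model with $\mathcal E\le\varepsilon$ satisfies $\int_{t_0}^T\!\int_D|R|\,dx\,dt\ge c$.*

*Proof.* Otherwise there are models for which both $\mathcal E_n$ and this integral tend to zero. Along a subsequence, $\tilde v_n(\cdot,s)\to v(\cdot,s)$ in $L^2(D)$ for some $s\in(t_0,2t_0)$. Write $v(\cdot,s)=\nabla S_*$ on $D$, and set

$$
S_n(x,t)=S_*(x)+\int_s^t\tilde J_n(x,t')\,dt' .
$$

By (1),

$$
\partial_tS_n=\tilde J_n,\qquad\nabla S_n(t)=\tilde v_n(t)-\big(\tilde v_n(s)-v(s)\big)-\int_s^tR_n\,dt' .
$$

On the open set $O=\{\psi\ne0\}\cap(D\times(s,T))$, we have $\tilde u_n\to u$ and $\tilde v_n\to v$ in $L^2_{\rm loc}$. Hence, in distributions on $O$,

$$
dS_n\longrightarrow v\cdot dx+\big(-V+\tfrac12(|u|^2-|v|^2+\operatorname{div}u)\big)\,dt=\operatorname{Im}(d\psi/\psi).
$$

Integrate over small translates of $\gamma$ and average with a smooth probability density. This is a pairing with a test field supported in $O$. It gives zero for each $dS_n$, and $2\pi$ times the winding number for the limit. This is a contradiction. ∎

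**Lemma C.2.** *For every $\delta>0$ there are $c,\varepsilon>0$ such that, for every $K$-model with $\mathcal E\le\varepsilon$ and every $t\in[t_0,T]$, the density of $X(t)$ is at least $c\,e^{-\delta K}$ almost everywhere on $D$.*

*Proof.* Put $b=u+v$ and $\tilde b=\tilde u+\tilde v$. The action $\int_0^T\!\int\rho_t(|u|^2+|v|^2)$ is finite. By Carlen's theorem [3], the equation $dY=b\,dt+dB$ therefore has a weak solution with marginals $\rho_t$.

Apply the solution map of the Lipschitz equation for $X$ to the input $B+\int(b-\tilde b)(Y,s)\,ds$. The result is $Y$. The entropy of a Brownian motion with an adapted drift, relative to Wiener measure, is at most half the expected squared $L^2$ norm of the drift [16]. Conditioning on the initial point and using data processing, we obtain

$$
\mathrm{KL}\big(\rho_t\,\|\,\mathrm{Law}\,X(t)\big)\le\mathcal E .
$$

Fix $\ell\in(0,1)$. By full support and compactness, there is $m>0$ such that every ball of radius $\ell$ centered in $\overline D$ has $\rho_t$-mass at least $m$, for all $t\le T$. If $\mathcal E\le m^2/2$, Pinsker's inequality shows that $X(t)$ lies in each such ball with probability at least $m/2$.

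Let $x\in D$, $t\ge t_0$ and $\tau=t_0/K$. Since $\tilde b$ is $2K$-Lipschitz, averaging over the ball around $x$ gives $|\tilde b(x,s)|^2\le\frac2m\int\rho_s|\tilde b|^2+8K^2\ell^2$. Therefore

$$
I:=\int_{t-\tau}^t|\tilde b(x,s)|^2ds\le\frac Cm+8K\ell^2 .\tag{15}
$$

For $|y-x|\le\ell$, let $Z$ be the Brownian bridge from $(y,t-\tau)$ to $(x,t)$. By Girsanov's formula and Jensen's inequality, a version of the transition density of $X$ between these points is at least

$$
(2\pi\tau)^{-d/2}\exp\Big(-\frac{\ell^2}{2\tau}+\mathbb E\int\tilde b(Z,s)\cdot dZ-\frac12\,\mathbb E\int|\tilde b(Z,s)|^2ds\Big).
$$

The bridge has drift $(x-Z_s)/(t-s)$, whose mean is $(x-y)/\tau$. Also $\mathbb E|Z_s-x|^2\le\ell^2(t-s)^2/\tau^2+d(t-s)$. Comparing $\tilde b(Z_s,s)$ with $\tilde b(x,s)$ and using $K\tau\le1$, we get

$$
\Big|\mathbb E\int\tilde b\cdot dZ\Big|\le\frac I2+\frac{\ell^2}{2\tau}+K\ell^2+2d,\qquad\frac12\,\mathbb E\int|\tilde b|^2ds\le I+4K\ell^2+4d .
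$$

By (15), the transition density is at least $c(\ell)\exp(-(17+1/t_0)K\ell^2)$. Integrate over $|y-x|\le\ell$ against the law of $X(t-\tau)$, and choose $\ell$ with $(17+1/t_0)\ell^2\le\delta$. ∎

*Proof of Theorem 4.4.*

*Part 1.* By (1), the two lemmas and Cauchy–Schwarz,

$$
\mathcal L\ge c\,e^{-\delta K}\int_{t_0}^T\!\!\int_D|R|^2\ge\frac{c\,e^{-\delta K}}{T|D|}\Big(\int_{t_0}^T\!\!\int_D|R|\Big)^2\ge c_1e^{-\delta K}.
$$

*Part 2.* Suppose that $\mathcal E_n\to0$ with $K_n\le K$. A subsequence of $\tilde u_n$ converges to $u$ almost everywhere on $\{\psi\ne0\}$. By continuity, $|u(x,t)-u(y,t)|\le K|x-y|$ whenever $\psi$ is nonzero at both points. At a time with a node, follow a segment from a point where $\psi\ne0$ to the first zero on it. Along this segment $u=\nabla\log|\psi|$ is bounded, yet $\log|\psi|\to-\infty$. This is impossible.

*Part 3.* At a nondegenerate node, choose a unit spatial vector $e$ with $a=|\partial_e\psi|>0$. Work in a neighborhood where $\partial_e\psi$ stays within $a/10$ of its value at the node. Since $\psi$ is a submersion there, the set $A_s=\{s\le|\psi|\le2s\}$, taken in a smaller fixed neighborhood, has space-time volume at least $cs^2$ for small $s$.

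On $A_s$ we have $|\partial_e\psi/\psi|\ge0.45\,a/s$. After translation by $(20s/a)e$, we have $|\psi|\ge16s$ and $|\partial_e\psi/\psi|\le0.07\,a/s$. So $u+iv$ changes by at least $a/(3s)$ between the two points.

The model $\tilde u+i\tilde v$ changes by at most $40Ks/a$. This is at most $a/(6s)$ if $s=c_2K^{-1/2}$ with $c_2$ small. At one of the two points, the velocity is therefore wrong by at least $a/(12s)$, and the density is at least $s^2$ at both. Integrating over $A_s$ gives $2\mathcal E\ge a^2|A_s|/144$, so $\mathcal E\ge c'/K$.

The final assertions follow from parts 1–3 with $\delta=\kappa/2$. ∎
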